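# The Computational Price of Pure Privacy in Large-Margin Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces with margin $\gamma$ can be learned from $\tilde O(\gamma^{-2})$ examples in polynomial time under approximate differential privacy, and in exponential time under pure differential privacy. We show that, under standard hardness assumptions, no learner combines this sample size with polynomial time and pure privacy. Such a learner, even an improper one of constant accuracy, would solve learning parity with noise in dimension $N$ in time $2^{\tilde O(\sqrt N)}$. If continuous LWE is exponentially hard, every polynomial-time pure learner needs $\gamma^{-2-\Omega(1)}$ examples. Under a planted-vector conjecture it needs $\gamma^{-12/5+o(1)}$. We complement these bounds with a private version of the orbit update for structured prediction. It accepts any bounded cost, performs one inference per example, and uses $\tilde O(\gamma^{-2})$ examples under approximate privacy and $\tilde O(\gamma^{-3})$ under pure privacy. These upper bounds build on the idea behind the orbit loss: an isotropic Gaussian perturbation can be measured along one normalized direction.

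## 1 Introduction

A private learner of large-margin predictors can be judged on three counts. The first is the number of examples, which ideally is close to the non-private $\gamma^{-2}$ and independent of the dimension. The second is the running time, which should be polynomial in the dimension and in $1/\gamma$. The third is the strength of the guarantee. Pure differential privacy bounds the ratio of the probabilities of every event on neighboring samples, whereas approximate privacy allows a small additive exception.

Any two of these goals can be met. Nguyen, Ullman and Zakynthinou (2020) gave two halfspace learners that use $\tilde O(\gamma^{-2})$ examples. One is efficient and approximately private. The other is purely private and takes time exponential in $\gamma^{-2}$. The same division appears in the margin guarantees of Bassily, Mohri and Suresh (2022). An efficient pure learner follows from a random projection and the convex exponential mechanism of Bassily, Smith and Thakurta (2014), at the price of $\tilde O(\gamma^{-3})$ examples. To our knowledge, it has remained open whether all three goals can be met together.

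There was reason to expect that they can. Purely private mean estimation had a similar gap, between $d^{3/2}$ and $d$ examples, until Hopkins, Kamath and Majid (2022) closed it in polynomial time. Existing hardness results also do not decide the question. Bun and Zhandry (2016) construct a cryptographic concept class that is hard even under approximate privacy. The closest work is by Georgiev and Hopkins (2022), who derive computational gaps from the fact that an $\varepsilon$-private algorithm with failure probability $\beta$ tolerates about $\ln(1/\beta)/\varepsilon$ corrupted examples. That argument needs a very small $\beta$, and gives no hardness at constant confidence.

Our starting point for the upper bounds is the orbit loss of Karmon and Keshet (2015). The probit loss (Keshet, McAllester and Hazan, 2011) averages the cost over a Gaussian perturbation of the weights. The orbit loss keeps only the component of this perturbation along one normalized feature difference, and leads to a perceptron-like update of bounded norm.

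This idea gives a private learning rule whose analysis does not involve the norm of the added noise. Our main result is a negative answer to the question above. We turn any accurate hypothesis into a single direction, the gradient of its Gaussian smoothing, and test whether this direction correlates with a hidden Gaussian vector. We embed a hard decision problem in the training set so that, in the planted case, almost all information on the hidden vector sits in a few examples. A scalar Gaussian tail bound shows that a purely private learner cannot make use of them.

Section 2 fixes the setting and Section 3 describes the private rule. Section 4 analyzes the rule and proves the reduction. Section 5 applies the reduction to three hard problems, and Section 6 discusses what remains open.

## 2 Formal Settings

Examples $(x,y)\in\mathcal X\times\mathcal Y$ are drawn from a distribution $\rho$, and $|\mathcal Y|=k$. A feature map $\phi$ into $\mathbb R^d$ defines the decoder
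$$\hat y_w(x)=\arg\max_{y}\ w\cdot\phi(x,y).$$
The cost $\ell$ takes values in $[0,1]$ and satisfies $\ell(y,y)=0$. The risk of a predictor is its expected cost under $\rho$.

Let $\delta\phi(y,y')$ be the difference $\phi(x,y)-\phi(x,y')$ scaled to unit norm, or zero if the difference vanishes. The distribution has *margin* $\gamma$ if some unit vector $w^*$ almost surely satisfies $w^*\cdot\delta\phi(y,y')\ge\gamma$ for all $y'\ne y$. Halfspaces are the case $\mathcal Y=\{\pm1\}$, $\phi(x,y)=yx$, with the 0-1 cost.

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\mathbb P[\mathcal A(S)\in E]\le e^{\varepsilon}\,\mathbb P[\mathcal A(S')\in E]+\delta$$
for every event $E$ and all samples $S,S'$ that differ in one example. Privacy is *pure* if $\delta=0$. In that case, changing $q$ examples changes any probability by a factor of at most $e^{\varepsilon q}$.

Our lower bounds concern a weak notion of learning, with $d=\gamma^{-2}$.

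**Definition.** A *pure margin learner* is a $(1,0)$-private algorithm that, for each $d$, maps $m=m(d)$ examples in $\mathbb R^d\times\{\pm1\}$ to a measurable hypothesis $h:\mathbb R^d\to\{\pm1\}$. Its expected 0-1 risk must be at most $1/4$ on every distribution with margin $1/\sqrt d$. It is *efficient* if training and evaluating $h$ take time $d^{O(1)}$.

The hypothesis need not be a halfspace. We count real arithmetic operations and Gaussian draws at unit cost. For $g\sim\mathcal N(0,\sigma^2I_d)$ and $t>0$ we use two standard bounds:
$$\mathbb P[a\cdot g>t]\le e^{-t^2/(2\sigma^2)}\quad\text{if $\|a\|\le1$ and $a$ is independent of $g$},\tag{1}$$
$$\mathbb P\big[\|g\|>2\sigma\sqrt d\,\big]\le e^{-d/2}.\tag{2}$$

## 3 Private Orbit Rule

The orbit loss of an example is
$$\mathbb P_{G\sim\mathcal N(0,1)}\big[G>w\cdot\delta\phi(y,\hat y_w)\big]\,\ell(y,\hat y_w).$$
Without its Gaussian factor and regularizer, the associated update adds $\ell(y,\hat y_w)\,\delta\phi(y,\hat y_w)$ to the weights. This vector has norm at most one for any scale of the features, which bounds the influence of an example.

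Replacing a Gaussian vector by a scalar, as in (1), requires the direction to be independent of the noise. We verify this at each use, and rely on none of the theorems of Karmon and Keshet.

We release the running sum of updates by tree aggregation (Dwork et al., 2010; Chan et al., 2011), as Smith and Thakurta (2013) did in online learning. The pure version also uses a random projection, following Nguyen et al. (2020).

Fix $m\ge2$ and $\varepsilon\le1$, and let $J=1+\lfloor\log_2m\rfloor$. There are fewer than $2m$ dyadic intervals inside $\{1,\dots,m\}$, and each index lies in at most $J$ of them. The prefix $\{1,\dots,t-1\}$ is partitioned by a family $\mathcal I_t$ of at most $J$ such intervals. Choose a matrix $\Pi$ and independent noise vectors $n_I$, one for each dyadic interval, in one of two ways.

- **Approximate version** ($0<\delta\le1/e$). Take $\Pi=I_d$ and $n_I\sim\mathcal N(0,\sigma^2I_d)$, where $\sigma=8\sqrt{J\ln(1/\delta)}/\varepsilon$.
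- **Pure version.** Let $D=\lceil C_0\gamma^{-2}\ln(mk)\rceil$ for a large constant $C_0$. The matrix $\Pi\in\mathbb R^{D\times d}$ has independent $\mathcal N(0,1/D)$ entries, and $n_I\in\mathbb R^D$ has density proportional to $\exp(-\varepsilon\|n\|/(4J))$.

For $t=1,\dots,m$ compute
$$w_t=\Pi^\top\sum_{I\in\mathcal I_t}\Big(n_I+\sum_{i\in I}a_i\Big),\qquad \hat y_t=\hat y_{w_t}(x_t),\qquad a_t=\ell(y_t,\hat y_t)\,\Pi\,\delta\phi(y_t,\hat y_t),$$
and replace $a_t$ by zero if its norm exceeds 2. The output is $w_t$ for a uniformly random $t$. Each example takes one ordinary inference and one evaluation of the cost, which need not be decomposable.

## 4 Analysis

We first recall what pure privacy allows when time is unrestricted. We then bound the risk of the private orbit rule. Finally we show that a pure learner with few examples yields a test for a non-convex regression problem.

**Theorem 1 (Nguyen et al., 2020).** *At constant accuracy and confidence, halfspaces with margin $\gamma$ have an $(\varepsilon,0)$-private learner that uses $\tilde O(1/(\varepsilon\gamma^2))$ examples.*

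The private orbit rule matches this rate under approximate privacy, and loses a factor $1/\gamma$ under pure privacy.

**Theorem 2 (Risk of the private orbit rule).** *The two versions are $(\varepsilon,\delta)$-private and $(\varepsilon,0)$-private. On any distribution with margin $\gamma$, their expected risks are, respectively,*
$$O\!\left(\frac{\ln m\,\sqrt{\ln(1/\delta)\ln(mk)}}{\varepsilon\gamma^2m}\right)\qquad\text{and}\qquad O\!\left(\frac{\ln^{3/2}m\,\ln(mk)}{\varepsilon\gamma^3m}\right).$$

*Proof.* Suppose that all noisy interval sums are released, in order of their right endpoints. Each $w_t$ is determined by $\Pi$ and earlier releases. Given these, changing example $i$ changes only $a_i$, by at most 4 in norm, and so affects at most $J$ releases. In the pure version the joint density therefore changes by a factor of at most $e^\varepsilon$.

In the approximate version, adaptive composition of Gaussian mechanisms gives $\varrho$-zero-concentrated privacy with $\varrho=8J/\sigma^2=\varepsilon^2/(8\ln(1/\delta))$. This implies $(\varrho+2\sqrt{\varrho\ln(1/\delta)},\delta)$-privacy (Bun and Steinke, 2016), and the first parameter is at most $\varepsilon$.

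For the risk, consider the at most $mk$ vectors $f=\delta\phi(y_t,y')$ with $y'\ne y_t$. With probability at least $1-1/m$, all of them satisfy
$$\|\Pi w^*\|\le2,\qquad\|\Pi f\|\le2,\qquad \Pi w^*\cdot\Pi f\ge\gamma/2.\tag{3}$$
This is immediate for $\Pi=I_d$, and follows from the Johnson–Lindenstrauss lemma otherwise.

The pure noise can be written as $n_I=(4J/\varepsilon)\sqrt{W_I}\,g_I$, with independent $W_I\sim\chi^2_{D+1}$ and $g_I\sim\mathcal N(0,I_D)$. This follows from the identity
$$\int_0^\infty W^{-1/2}e^{-W/2-z^2/(2W)}\,dW=\sqrt{2\pi}\,e^{-|z|}.$$
By (2), all $W_I$ are at most $4(D+1)$ with probability at least $1-1/m$. Put $\bar\sigma=8J\sqrt{D+1}/\varepsilon$ in the pure version and $\bar\sigma=\sigma$ in the approximate one.

Condition on data, $\Pi$ and $(W_I)$ that satisfy these bounds. Then $n_t=\sum_{I\in\mathcal I_t}n_I$ is an isotropic Gaussian vector with coordinate variance at most $J\bar\sigma^2$. By (1) and a union bound, with probability at least $1-1/m$,
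$$-n_t\cdot\Pi\,\delta\phi(y_t,y')\le M:=2\bar\sigma\sqrt{2J\ln(m^2k)}\qquad\text{for all }t,y'.$$

The rest is the perceptron argument. Write $\ell_t=\ell(y_t,\hat y_t)$, $L=\sum_t\ell_t$ and $\bar w_t=\sum_{i<t}a_i$. The definition of the decoder gives $(\bar w_t+n_t)\cdot a_t\le0$, so $\bar w_t\cdot a_t\le M\ell_t$. Since $\|a_t\|^2\le4\ell_t$, summing gives $\|\bar w_{m+1}\|^2\le(2M+4)L$. By (3),
$$\gamma L/2\le\Pi w^*\cdot\bar w_{m+1}\le2\|\bar w_{m+1}\|,$$
and hence $L\le16(2M+4)/\gamma^2$.

As $w_t$ is independent of example $t$, the expected risk of the output equals $\mathbb E[L]/m$. This is at most $16(2M+4)/(\gamma^2m)+3/m$, and substituting $M$ gives both bounds. ∎

We now turn to the reduction. For vectors $\zeta_1,\dots,\zeta_m$ in the unit ball of $\mathbb R^r$, define the clipped regression value
$$V(\zeta_{1:m})=\min_{u\in\mathbb R^r}\ \Big[\|u\|^2+\sum_{i=1}^m\min\{(1-u\cdot\zeta_i)^2,\,1\}\Big].$$
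It is small when most of the vectors lie near an affine hyperplane that is not too close to the origin.

Let $\nu$ be a *symmetric* distribution on the unit ball, meaning that $\zeta$ and $-\zeta$ have the same law. Let $\mathcal A$ be a pure margin learner with $m\le d^2$. Below, $o(1)$ refers to $d\to\infty$ and is uniform in all other parameters.

**The test.** The input is $\zeta_1,\dots,\zeta_m$. Set $s=\ln d$.

1. Draw $v\sim\mathcal N(0,(s^2/d)I_d)$, a matrix $A\in\mathbb R^{r\times d}$ with independent standard normal entries, and $\zeta_0\sim\nu$.
2. For $i=0,\dots,m$, draw independent $g_i,g_i'\sim\mathcal N(0,I_d)$ and a uniform sign $y_i$. Set
$$z_i=v+A^\top\zeta_i+g_i+g_i',\qquad x_i=y_iz_i.$$
3. Compute $h=\mathcal A(S)$ for $S=((x_i,y_i))_{i=1}^m$, and accept if $h(x_0)=y_0$.

When the input is drawn from $\nu$, the learner faces a legitimate large-margin problem.

**Lemma 3.** *If $\zeta_{1:m}\sim\nu^m$, the test accepts with probability at least $3/4-o(1)$.*

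*Proof.* Given $(v,A)$, the $m+1$ examples are i.i.d. Put $\hat v=v/\|v\|$, and let $p(v,A)$ be the conditional probability that $\hat v\cdot z_0<\|z_0\|/\sqrt d$.

To bound $\mathbb E\,p$, condition on $(v,\zeta_0)$ instead. Then $z_0-v$ is a centered isotropic Gaussian vector with coordinate variance $2+\|\zeta_0\|^2\le3$. By (1) and (2), except with probability $e^{-s^2/96}+e^{-d/2}$,
$$\hat v\cdot(z_0-v)\ge-s/4\qquad\text{and}\qquad\|z_0-v\|\le2\sqrt{3d}.$$
Also $s/2\le\|v\|\le2s$ except with probability $e^{-\Omega(d)}$. For large $d$ these events give $\hat v\cdot z_0\ge s/4\ge4$ and $\|z_0\|\le4\sqrt d$. Hence $\mathbb E\,p=d^{-\omega(1)}$.

Conditioning each example on the margin inequality yields a distribution with margin $1/\sqrt d$. It changes the joint law of the examples by at most $(m+1)p$ in total variation. The test therefore accepts with probability at least $3/4-(m+1)\mathbb E\,p$. ∎

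The next lemma reduces an arbitrary hypothesis to one direction. Let
$$\psi_h(z)=\mathbb E_{g\sim\mathcal N(0,I_d)}\,h(z+g)$$
be the probit smoothing of $h$. Its gradient bound is familiar from randomized smoothing (Salman et al., 2019). For the analysis only, draw $\lambda$ uniformly from $[-1,1]$ and put
$$\tilde z=\lambda v+A^\top\zeta_0+g_0.$$

**Lemma 4.** *We have $\|\nabla\psi_h\|\le1$ everywhere. For every fixed input,*
$$2\,\mathbb P[\text{accept}]-1=\mathbb E\big[v\cdot\nabla\psi_h(\tilde z)\big].$$

*Proof.* For a unit vector $a$,
$$a\cdot\nabla\psi_h(z)=\mathbb E[(a\cdot g)\,h(z+g)]\le\mathbb E|a\cdot g|\le1.$$

The triple $(\zeta_0,g_0,g_0')$ is symmetric and independent of $(v,A,h,y_0)$. We may therefore replace $x_0$ by $y_0v+b+g_0'$, where $b=A^\top\zeta_0+g_0$. Averaging over $g_0'$ and $y_0$ gives
$$\mathbb E[y_0h(x_0)]=\tfrac12\,\mathbb E\big[\psi_h(b+v)-\psi_h(b-v)\big]=\tfrac12\int_{-1}^1\mathbb E\big[v\cdot\nabla\psi_h(b+\lambda v)\big]\,d\lambda.\qquad∎$$

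It remains to show that this direction cannot correlate with $v$ when $V$ is small.

**Lemma 5.** *If $V(\zeta_{1:m})\le d/\ln^5d$ and $d$ is large, then*
$$\mathbb P\big[v\cdot\nabla\psi_h(\tilde z)>1/10\big]\le2e^{-d/(1600s^2)}.$$

The reason is the following. If $u\cdot\zeta_i=1$, then $v+A^\top\zeta_i=(A+uv^\top)^\top\zeta_i$. Such an example sees $v$ only through a small rank-one shift of a Gaussian matrix. Once the few remaining examples are removed, any direction computed by the learner is exponentially unlikely to correlate with $v$. Pure privacy transfers this bound to the original sample.

*Proof.* Let $u$ attain $V=V(\zeta_{1:m})$, and let $R=\{i\ge1:(1-u\cdot\zeta_i)^2>1\}$, so that $|R|\le V$. Form $S'$ by replacing each example indexed by $R$ with a fixed example, and let $h'=\mathcal A(S')$. Apply pure privacy with all randomness other than the learner's held fixed, and then average:
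$$\mathbb P\big[v\cdot\nabla\psi_h(\tilde z)>1/10\big]\le e^{V}\,\mathbb P\big[v\cdot\nabla\psi_{h'}(\tilde z)>1/10\big].\tag{4}$$

To bound the right side, condition on $\zeta_0$, $\lambda$, all $y_i$ and $g_i'$, and the learner's coins. These are independent of $v$, $A$ and the $g_i$. For training indices $i\notin R$ define
$$\tilde A=A+uv^\top,\qquad\tilde g_i=g_i+(1-u\cdot\zeta_i)\,v,\qquad\tilde g_0=g_0+(\lambda-u\cdot\zeta_0)\,v.$$
Then $z_i=\tilde A^\top\zeta_i+\tilde g_i+g_i'$ for these indices, and $\tilde z=\tilde A^\top\zeta_0+\tilde g_0$.

Stack the rows of $\tilde A$, the vectors $\tilde g_i$ and the vector $\tilde g_0$ into a matrix $O$. Both $S'$ and $\tilde z$ are functions of $O$, and therefore so is $a=\nabla\psi_{h'}(\tilde z)$. Moreover $O=cv^\top+\Gamma$, where $\Gamma$ has independent standard normal entries and is independent of $v$. The vector $c$ is fixed by the conditioning, and for large $d$ it satisfies
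$$\|c\|^2=\|u\|^2+\sum_{i\notin R}(1-u\cdot\zeta_i)^2+(\lambda-u\cdot\zeta_0)^2\le3V+2\le\frac d{1600s^4}.$$

Write $\tau^2=s^2/d$ and $\bar v=\mathbb E[v\mid O]$. By Gaussian conditioning, $v-\bar v$ is independent of $O$, and
$$v-\bar v\sim\mathcal N\Big(0,\frac{\tau^2}{1+\tau^2\|c\|^2}I_d\Big),\qquad\bar v\sim\mathcal N\Big(0,\frac{\tau^4\|c\|^2}{1+\tau^2\|c\|^2}I_d\Big).$$
By (2), $\|\bar v\|\le2\sqrt d\,\tau^2\|c\|\le1/20$ except with probability $e^{-d/2}$. The vector $a$ has norm at most one and is independent of $v-\bar v$. By (1), $a\cdot(v-\bar v)\le1/20$ except with probability $e^{-d/(800s^2)}$.

The right side of (4) is thus at most $2e^{V-d/(800s^2)}$. Since $V\le d/(1600s^2)$ for large $d$, the lemma follows. ∎

Combining the three lemmas gives the reduction.

**Theorem 6 (From pure learning to testing).** *Let $\mathcal A$ be a pure margin learner with $m\le d^2$, and let $\nu$ be symmetric. The test accepts an input drawn from $\nu^m$ with probability at least $0.75-o(1)$. It accepts any random input with $\mathbb E\,V(\zeta_{1:m})=o(d/\ln^5d)$ with probability at most $0.55+o(1)$. It uses one run of $\mathcal A$, one evaluation of $h$, one draw from $\nu$, and $O(mdr)$ further operations.*

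*Proof.* The first claim is Lemma 3. For the second, Markov's inequality gives $V\le d/\ln^5d$ with probability $1-o(1)$. Fix such an input. Since $\mathbb E\|v\|^2=s^2$, Lemmas 4 and 5 and the Cauchy–Schwarz inequality give
$$2\,\mathbb P[\text{accept}]-1\le\frac1{10}+s\,\big(2e^{-d/(1600s^2)}\big)^{1/2}=\frac1{10}+o(1).\qquad∎$$

## 5 Hard Instances

Each problem below supplies independent samples from either a null distribution or a planted distribution with a fixed secret. An algorithm *solves* the problem if it accepts with probability at least $0.7$ in the null case, and at most $0.6$ in the planted case for every secret. Repetition amplifies this gap.

### 5.1 Noisy parities and continuous LWE

In *learning parity with noise* (LPN), a sample is $(\xi,t)$ with $\xi$ uniform in $\{\pm1\}^N$. In the null case $t$ is an independent uniform sign. In the planted case $t$ is $\chi_T(\xi)=\prod_{i\in T}\xi_i$ for a secret set $T$, flipped with probability $1/4$. The fastest algorithm we know of takes time $2^{O(N/\log N)}$ (Blum, Kalai and Wasserman, 2003).

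In *continuous LWE*, $\xi\sim\mathcal N(0,I_N)$. In the null case $t$ is an independent uniform angle. In the planted case
$$t=6\sqrt N\,\theta\cdot\xi+G\pmod{2\pi},$$
where $\theta$ is a secret unit vector and $G\sim\mathcal N(0,1)$. These parameters lie in the range for which Bruna, Regev, Song and Tang (2021) give a quantum reduction from worst-case lattice problems in dimension $N$. We know of no $2^{o(N)}$-time algorithm.

The next lemma converts either problem into an input for Theorem 6. Low-degree polynomials that are correct on most samples were used to prove hardness of agnostic learning by Daniely (2016) and Tiegel (2023). We also average over blocks of samples, which suppresses the noise.

**Lemma 7.** *There is a constant $C\ge3$ with the following property. Let $1\le j\le N$ and $H=(CN/j)^{Cj}$. For either problem there is a map, computable in time $H^{O(1)}$, from blocks of at most $H$ samples to vectors $\zeta$ in the unit ball of $\mathbb R^r$, where $r\le H$. In the null case $\zeta$ is symmetric. In the planted case, for every secret there is a vector $u$ with*
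$$\|u\|^2\le H,\qquad\mathbb E\min\{(1-u\cdot\zeta)^2,1\}\le Ce^{-j^2/(CN)}.$$

*Proof.* Put $\eta=e^{-j^2/(12000N)}$. We first construct a feature vector $f$ of a single sample, which has norm at most one and is symmetric in the null case. In the planted case we find $u$ and a random variable $X$ such that
$$|X|\le2,\qquad\mathbb EX=1,\qquad\mathbb P\big[|u\cdot f-X|>2\eta\big]\le3\eta^2.\tag{5}$$

*LPN.* Let $f=t\,(\chi_U(\xi))_{|U|\le j}/\sqrt r$, where $r\le(eN/j)^j$ is the number of coordinates. Negating $t$ negates $f$, which gives the symmetry. Let $X=2t\chi_T(\xi)$.

Let $q(\xi)$ count the indices $i\in T$ with $\xi_i=-1$. Put $q_0=\lceil(|T|-j)/2\rceil$ and
$$P(\xi)=(-1)^{q_0}\sum_{l=0}^j(-2)^l\binom{q(\xi)-q_0}{l}.$$
This polynomial has degree at most $j$. By the binomial theorem it equals $\chi_T(\xi)$ when $0\le q-q_0\le j$, and in particular when $|q-|T|/2|\le j/2$. By Hoeffding's inequality the latter fails with probability at most $2e^{-j^2/(2N)}$.

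Since $|q-q_0|\le2N$, the $l$-th binomial coefficient has absolute value at most $\binom{3N}l$. Hence $|P|\le(6eN/j)^j$. Let $u$ be $2\sqrt r$ times the vector of Fourier coefficients of $P$. Then $u\cdot f=2tP(\xi)$, so (5) holds. Parseval's identity gives $\|u\|^2\le4r(6eN/j)^{2j}$.

*Continuous LWE.* Let $f=0$ if $\|\xi\|>2\sqrt N$, and otherwise let
$$f=\frac1{\sqrt{j+1}}\,(\cos t,\sin t)\otimes\Big(\big(\xi/(2\sqrt N)\big)^{\otimes l}\Big)_{l=0}^j.$$
In an orthonormal basis of symmetric tensors, $f$ has $r=2\binom{N+j}j$ coordinates. Adding $\pi$ to $t$ negates $f$.

Put $\kappa=\mathbb E\cos G=e^{-1/2}$, $X=\kappa^{-1}\cos G$ and $\omega=6\sqrt N\,\theta\cdot\xi$. Choose $u$ so that, whenever $\|\xi\|\le2\sqrt N$,
$$u\cdot f=\kappa^{-1}\,\mathrm{Re}\Big[e^{\mathrm it}\sum_{l=0}^j\frac{(-\mathrm i\omega)^l}{l!}\Big].$$
The $l$-th block of $u$ has norm $\kappa^{-1}\sqrt{j+1}\,(12N)^l/l!$. Therefore $\|u\|\le2(j+1)(12eN/j)^j$.

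If $|\omega|\le j/9$, the sum differs from $e^{-\mathrm i\omega}$ by at most $|\omega|^{j+1}/(j+1)!\le e^{-j}\le\eta$. By (1) and (2), the two conditions on $\omega$ and $\xi$ fail with total probability at most $2e^{-j^2/(5832N)}+e^{-N/2}\le3\eta^2$. This proves (5).

*Averaging.* Let $\zeta$ and $\bar X$ be the averages of $f$ and $X$ over $K=\lceil1/\eta\rceil\le2/\eta$ samples. In the null case $\zeta$ is symmetric. In the planted case, $|u\cdot\zeta-\bar X|\le2\eta$ except with probability $6\eta$, and $\mathbb E(1-\bar X)^2\le3/K\le3\eta$. Thus
$$\mathbb E\min\{(1-u\cdot\zeta)^2,1\}\le6\eta+2\cdot3\eta+2(2\eta)^2\le20\eta.$$
All the stated bounds hold for a sufficiently large $C$. ∎

We can now state the main result. Recall that $d=\gamma^{-2}$.

**Theorem 8 (Hardness of pure large-margin learning).** *Suppose that an efficient pure margin learner uses $m$ examples, and that one of the following bounds holds for all large $d$. Then LPN and continuous LWE can both be solved in the stated time.*

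1. *If $m\le d\ln^{O(1)}d$, the time is $2^{O(\sqrt N\log^{3/2}N)}$.*
2. *If $m\le d^{\,1+1/(\ln\ln d)^2}$, the time is $2^{o(N/\log N)}$.*
3. *For every $\beta>0$ there is $c>0$, depending only on $\beta$ and the exponent of the learner's running time, such that if $m\le d^{1+c}$, the time is $O(2^{\beta N})$.*

*Proof.* Apply Lemma 7 and set $d=\lceil H^2\rceil$. Run the test on $m$ independent blocks, with $\nu$ the null law of $\zeta$, which we can sample ourselves. The total time is $d^{O(1)}$. In the planted case
$$\mathbb E\,V\le\sqrt d+Cme^{-j^2/(CN)}.$$
This is $o(d/\ln^5d)$ provided that
$$\ln(m/d)+6\ln\ln d\le j^2/(CN).\tag{6}$$
Under (6), Theorem 6 shows that the test solves the problem for large $N$. It remains to choose $j$.

For part 1, take $j=\lceil C'\sqrt{N\ln N}\rceil$. Then $\ln d=O(\sqrt N\ln^{3/2}N)$, which is at most $N$ for large $N$. The left side of (6) is then at most a fixed multiple of $\ln N$, so (6) holds for a large constant $C'$.

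For part 2, take $j=\lceil N/\ln^{3/2}N\rceil$. Then $\ln d=\Theta(N\ln\ln N/\ln^{3/2}N)=o(N/\ln N)$. The left side of (6) is at most $O(N\ln\ln N/\ln^{7/2}N)$, while the right side is $\Theta(N/\ln^3N)$.

For part 3, take $j=\lceil\alpha N\rceil$ for a constant $\alpha\in(0,1)$. Then $\ln d=(2C\alpha\ln(C/\alpha)+o(1))N$. A small enough $\alpha$ makes the time $O(2^{\beta N})$, and (6) holds with $c=\alpha/(4C^2\ln(C/\alpha))$. ∎

In particular, the sample size of Theorem 1 is unattainable in polynomial time if LPN requires time $2^{N^{b}}$ for some $b>1/2$. If continuous LWE requires time $2^{\Omega(N)}$, even $\gamma^{-2-o(1)}$ examples do not suffice.

### 5.2 Planted vectors

A more specific assumption gives an explicit exponent. For an integer $b\ge2$, let $r=b^4$. Let $X$ take the values $1$, $-b$ and $2b$ with probabilities proportional to
$$1,\qquad\frac{4b^2-1}{3b^3},\qquad\frac{b^2-1}{6b^3}.$$
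Direct calculation gives $\mathbb EX=\mathbb EX^3=0$, $\tau^2:=\mathbb EX^2=\Theta(b)$ and $\mathbb P[X\ne1]=O(1/b)$.

In the null case a sample is $\xi\sim\mathcal N(0,I_r)$. In the planted case there is a secret unit vector $\theta$, the component of $\xi$ orthogonal to $\theta$ is standard normal, and independently
$$\theta\cdot\xi=\sqrt{1-b^{-2}}\,X/\tau+G/b,\qquad G\sim\mathcal N(0,1).$$
This is a noisy version of the planted sparse vector problem, with the main atom moved slightly off zero. For sparsity $1/b$, the low-degree threshold of the usual problem is about $r^2/b^2=b^6$ samples (Mao and Wein, 2021). We conjecture that this variant is hard below the same threshold.

**Conjecture 9.** *For every fixed $c>0$, no polynomial-time algorithm solves this problem from $b^{6-c}$ samples.*

The low-degree calculation of Mao and Wein carries over and supports the conjecture, but does not prove it. Let $\mu_l$ be the planted mean of the $l$-th orthonormal Hermite polynomial of $\theta\cdot\xi$. Then $\mu_1=\mu_2=\mu_3=0$. That polynomial is bounded at $x$ by $(\sqrt e\,(1+|x|))^l$, which gives $|\mu_l|\le4^l(2b/\tau)^{l-2}$ for $l\ge4$. For independent uniform secrets $\theta,\theta'$ and degree $\Delta\le b$, the squared norm of the low-degree likelihood ratio is
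$$\sum_{t\le\Delta}\mathbb E(\theta\cdot\theta')^t\sum_{l_1+\dots+l_m=t}\ \prod_i\mu_{l_i}^2\ \le\ \exp\Big(m\sum_{l\ge4}\mu_l^2(\Delta/r)^{l/2}\Big)=e^{O(m\Delta^2/b^6)},$$
where we used $\mathbb E(\theta\cdot\theta')^t\le(\Delta/r)^{t/2}$. For $c\le1$, this is $1+o(1)$ when $m\le b^{6-c}$ and $\Delta\le b^{c/3}$.

**Theorem 10.** *Assume Conjecture 9 and fix $c>0$. No efficient pure margin learner has $m\le d^{6/5-c}=\gamma^{-12/5+2c}$ for all large $d$.*

*Proof.* Let $\zeta=\xi/(2\sqrt r)$ if $\|\xi\|\le2\sqrt r$, and $\zeta=0$ otherwise. The null law of $\zeta$ is symmetric. In the planted case the truncation occurs with probability $e^{-\Omega(r)}$.

Take $u=2\sqrt r\,\tau\,\theta/\sqrt{1-b^{-2}}$, so that $\|u\|^2=O(b^5)$. Without truncation,
$$u\cdot\zeta=X+\frac{\tau G}{\sqrt{b^2-1}}.$$
The expected clipped loss of a sample is therefore $O(1/b)$.

Set $d=\lceil b^5\ln^6b\rceil$. If $m\le d^{6/5-c}$, then $m\le b^{6-c}$ for large $b$, and
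$$\mathbb E\,V=O(b^5+m/b)=O(b^5)=o(d/\ln^5d).$$
By Theorem 6 the test solves the planted-vector problem in polynomial time from $m$ samples, contradicting the conjecture. ∎

## 6 Discussion and Future Work

For large-margin halfspaces, $\tilde O(\gamma^{-2})$ examples suffice under either notion of privacy when time is unrestricted. Under approximate privacy, a single pass of the orbit update attains this rate. Under pure privacy no polynomial-time algorithm does, unless LPN and continuous LWE are far easier than believed. The difference enters only in inequality (4), where an additive error $\delta$ would overwhelm the exponentially small Gaussian tail.

Theorem 6 is unconditional, while the resulting hardness statements depend on the assumptions of Section 5. We have not determined the best exponent for efficient pure learning. Under Conjecture 9 it lies between $12/5$ and $3$. By Theorem 6, a hard clipped regression instance with $m=d^{3/2-o(1)}$ would show that the private orbit rule has the optimal exponent.

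Our lower bounds fix the privacy level and the accuracy, and use only two labels. It would be interesting to find the joint dependence on all three, and to learn whether structured outputs increase the computational price of pure privacy.
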